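# The BFGS method can fail from an open set of initial data in smooth nonconvex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the nonconvergence of the standard BFGS method on smooth nonconvex functions can be stable. For every dimension $n\ge2$ and Armijo constant $0<\delta<1/9$, we construct a $C^\infty$ function with bounded level sets and Lipschitz gradient on which the gradients at the iterates stay bounded away from zero, for an open set of starting points and all initial matrices near the identity. This holds in exact arithmetic for monotone and nonmonotone backtracking, and for strong Wolfe searches that try the unit step first. It survives arbitrary small changes of the step lengths. In the plane it also survives small perturbations of the objective within a class of functions that are constant on a line. As a consequence, the method fails on the least squares fit of one exponential, at sufficiently many distinct positive sample times, for an open set of data and starting points.

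**Keywords:** Nonconvex minimization; BFGS method; Nonmonotone line search; Attracting cycle; Random initialization

## 1. Introduction

Consider the unconstrained problem

$$\min_{x\in\mathbf R^n}f(x),\tag{1.1}$$

where $f$ is continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The BFGS method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k+g_k=0,\tag{1.2}$$

and sets $B_{k+1}=\mathcal U(B_k,s_k,y_k)$, where $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and

$$\mathcal U(B,s,y)=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.\tag{1.3}$$

The convergence theory for convex functions is classical [2,13]. For nonconvex functions there are several counterexamples. Powell [14] and Dai [3] found cycles in the plane, and Mascarenhas [11] found one with exact line searches in $\mathbf R^3$. Unit steps were obtained by Dai [4] in $\mathbf R^4$, for Armijo constants up to about $0.0265$, and by Mascarenhas [12] in $\mathbf R^9$, with bounded level sets. Recently Diao [5] gave a planar example for arbitrary Wolfe constants, in which the iterates are unbounded.

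Convergence can be restored by changing the update. Li and Fukushima [9,10] introduced modified and cautious BFGS methods for this purpose. Xiao, Sun and Wang [16] and Zhou and Zhang [17] combined the modified update with nonmonotone line searches of the type introduced in [6]. In the experiments of [16], however, the modification is switched off whenever $\|g_k\|>10^{-2}$ and $s_k^Ty_k>0$. This raises the question of whether it is needed for anything but exceptional starting points.

The counterexamples above do not answer this question. Each constructs a particular orbit, and to our knowledge none has been shown to persist when the initial data are perturbed. They leave open that the standard method converges from almost every starting point, in the way that gradient descent almost always avoids strict saddle points [8].

In this paper we show that it does not. For every Armijo constant $0<\delta<1/9$, a range that includes the usual $10^{-4}$ and the value $0.1$ used in [16], we prove the following.

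- In the plane, the method with step lengths near one fails on a polynomial $z\,h(u)$ from an open set of initial data that includes $B_0=I$. The failure persists when $h(u)$ is replaced by any $C^1$-close function $\psi(u,z)$ (Theorem 3.1).
- In every dimension $n\ge2$, it fails from an open set on a $C^\infty$ function with bounded level sets and Lipschitz gradient (Corollary 4.1).
- It fails for an open set of data when one exponential is fitted at sufficiently many distinct positive times (Corollary 4.2).

Self-similar orbits, and objectives that are linear in the contracting variables, go back to [3,4,11,14]. The zigzag (3.6) below resembles the orbit in [5]. What is new is a planar cycle of unit steps that contains arbitrarily long zigzags, together with a way to make it attracting. For the latter we treat the second derivatives of $f$ along the cycle as feedback gains. Stabilization by periodic output feedback is an idea from control theory [1], and we prove the version that we need.

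Section 2 states the algorithm and removes a scaling symmetry. Section 3 contains the construction and the main theorem. Section 4 gives applications and a limitation, and Section 5 concludes. Norms are Euclidean or spectral, and arithmetic is exact. In $\mathbf R^2$ we write $J(v_1,v_2)=(-v_2,v_1)$ and $v\times w=v_1w_2-v_2w_1$.

## 2. Algorithm

Let $\delta,\rho\in(0,1)$ and let $M_0\ge0$ be an integer. The line search of [6] takes the largest $\alpha_k\in\{1,\rho,\rho^2,\dots\}$ such that

$$f(x_k+\alpha_kd_k)\le\max_{0\le j\le m(k)}f_{k-j}+\delta\alpha_kg_k^Td_k,\tag{2.1}$$

where $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,M_0\}$. The case $M_0=0$ is the Armijo search.

**Algorithm 2.1.**

**Step 0.** Choose $x_0$ and a symmetric positive definite $B_0$. Set $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Compute $d_k=-B_k^{-1}g_k$, find $\alpha_k$ from (2.1), and set $x_{k+1}=x_k+\alpha_kd_k$.

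**Step 3.** Set $B_{k+1}=\mathcal U(B_k,s_k,y_k)$ if $s_k^Ty_k>0$, and $B_{k+1}=B_k$ otherwise. Increase $k$ by one and return to Step 1.

All the steps that we construct satisfy the strong Wolfe conditions

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|,\tag{2.2}$$

for a prescribed $\sigma\in(0,1)$. A unit step that satisfies (2.2) is accepted by (2.1) for every memory. It also gives $s_k^Ty_k>0$, so no update is skipped. We may therefore study (1.2)–(1.3) with given step lengths and verify (2.2) afterwards. The iteration and (2.2) are invariant under affine changes of variables and positive scalings of $f$, provided that $B_0$ is transformed accordingly.

Now let $x=(u,z)\in\mathbf R^2$ and

$$f(u,z)=f_*+z\,\psi(u,z),\tag{2.3}$$

where $f_*$ is a constant. For $z\ne0$ put

$$\Lambda_z=\operatorname{diag}(1,z),\qquad C=z^{-1}\Lambda_zB\Lambda_z,\qquad \hat g=z^{-1}\Lambda_z\nabla f=(\psi_u,\ \psi+z\psi_z).$$

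With $\hat s=\Lambda_z^{-1}s$, one iteration becomes

$$\begin{aligned}
&\hat s=-\alpha C^{-1}\hat g,\qquad u_+=u+\hat s_1,\qquad z_+=\zeta z,\quad \zeta=1+\hat s_2,\\
&\hat y=\operatorname{diag}(\zeta,1)\,\hat g_+-\hat g,\qquad C_+=\zeta^{-1}\Lambda_\zeta\,\mathcal U(C,\hat s,\hat y)\,\Lambda_\zeta .
\end{aligned}\tag{2.4}$$

If $\psi(u,z)=h(u)$ and $\alpha=1$, then $\hat g=(h'(u),h(u))$ does not involve $z$. In that case (2.4) defines a map in four variables,

$$\Phi:(u,C)\mapsto(u_+,C_+).$$

For $h\in C^2$ it is $C^1$ wherever $\det C$, $\hat s^TC\hat s$, $\hat s^T\hat y$ and $\zeta$ are nonzero. We look for an attracting periodic orbit of $\Phi$ along which $z$ contracts, (2.2) holds and $h\neq0$.

## 3. Nonconvergence analysis

Throughout this section, $0<\delta<1/9$ and $0<\sigma<1$ are fixed. We first describe a family of orbits with unit steps.

**Lemma 3.1.** *Let $a_k\ne0$ and $r_k=a_{k+1}/a_k<1$. Suppose that $e_k>0$, $\nu_k\in\mathbf R$ and $F_k>0$ satisfy*

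$$e_ke_{k+1}=1-r_k,\qquad \nu_k=\frac{1-\nu_{k+1}}{1-r_k},\qquad F_k=\nu_k+\frac{r_k}{e_k^2}F_{k+1}.\tag{3.1}$$

*Set $u_0=0$, $D_0=1$ and*

$$p_k=(-1)^ka_ke_k,\qquad u_{k+1}=u_k+p_k,\qquad D_{k+1}=\frac{r_k^2}{e_k^2}D_k,\qquad z_k=\frac{F_kD_k}{a_k}.$$

*Let $f=z\,h(u)$, where*

$$h(u_k)=a_k,\qquad h'(u_k)=\frac{a_k(\nu_k-1)}{F_kp_k}.\tag{3.2}$$

*Then $x_k=(u_k,z_k)$ is a BFGS orbit with unit steps and positive definite matrices of determinant one. Moreover, $g_{k+1}^Ts_k=0$ and*

$$\frac{f_k-f_{k+1}}{-g_k^Ts_k}=\Gamma_k:=F_k-\frac{r_k^2}{e_k^2}F_{k+1}.\tag{3.3}$$

**Proof.** We have $f_k=F_kD_k$. By (3.2) and the last equation of (3.1),

$$s_k=\Big(p_k,\ -\frac{\nu_kD_k}{a_k}\Big),\qquad g_k=\Big(\frac{(\nu_k-1)D_k}{p_k},\ a_k\Big).$$

Thus $g_k^Ts_k=-D_k$, which gives (3.3). The first two equations of (3.1) give

$$\frac{D_{k+1}p_k}{p_{k+1}}=\frac{r_kD_k}{r_k-1},\qquad \nu_{k+1}-1=(r_k-1)\nu_k .$$

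Hence $g_{k+1}^Ts_k=r_k\nu_kD_k-r_k\nu_kD_k=0$, and

$$g_k^Ts_{k+1}=\frac{D_{k+1}}{r_k}\big[(\nu_k-1)(r_k-1)-\nu_{k+1}\big]=-D_{k+1}.$$

It follows that $s_k^Ty_k=D_k$, $s_{k+1}^Ty_k=0$ and $g_{k+1}=(a_{k+1}/p_k)Js_k$.

If $g^Ts<0$ and $\beta>0$, the only symmetric $2\times2$ matrix with $Bs=-g$ and $\det B=\beta$ is the positive definite matrix

$$B=\frac{gg^T+\beta\,(Js)(Js)^T}{-g^Ts}.\tag{3.4}$$

Define $B_k$ by (3.4) with $g=g_k$, $s=s_k$ and $\beta=1$. Then

$$\mathcal U(B_k,s_k,y_k)=\frac{(Js_k)(Js_k)^T+y_ky_k^T}{D_k}=\frac{g_{k+1}g_{k+1}^T}{D_{k+1}}+\frac{y_ky_k^T}{D_k}.$$

This matrix has determinant one and maps $s_{k+1}$ to $-g_{k+1}$. So it equals $B_{k+1}$. □

Suppose that $a_k,e_k,\nu_k,F_k$ have an odd period $N$. Then

$$p_{k+N}=-p_k,\qquad u_{k+2N}=u_k,\qquad z_{k+N}=\lambda z_k,\qquad \lambda=\prod_{k=0}^{N-1}(1-r_k)^{-1}.\tag{3.5}$$

By (3.4), the sequence $(u_k,C_k)$ has period $2N$.

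The system (3.1) has the constant solution

$$r=-1,\qquad (e^2,\nu,F)=(2,\ 1/3,\ 2/9),\tag{3.6}$$

for which $\Gamma_k=1/9$. We call it the *zigzag*. Along it, $u_k$ moves off to infinity. The next lemma turns it around after an arbitrarily long time.

**Lemma 3.2.** *For every $\varepsilon>0$ there is an odd integer $P$ such that, for every integer $q\ge1$, the system (3.1) has a solution $a_k,e_k,\nu_k,F_k$ of period $N=P+2q$ with the following properties.*

*(a) $\lambda<1$, and $\Gamma_k>\delta$ for all $k$.*

*(b) For some $k_0$, we have $r_k=-1$ when $k_0\le k<k_0+2q$, and $(e_k^2,\nu_k,F_k)$ is at distance less than $\varepsilon$ from $(2,1/3,2/9)$ when $k_0\le k\le k_0+2q$.*

*(c) The numbers $|r_k|$, $1-r_k$, $e_k$, $\nu_k$, $F_k$ lie in a compact subset of $(0,\infty)$ that does not depend on $q$.*

*For each $q$, the periodic solution $e_k,\nu_k,F_k$ persists and varies continuously under small changes of $(a_0,\dots,a_{N-1})$.*

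**Proof.** Put

$$\bar F(R)=\frac{1+R}{(2+R)(1+2R)},\qquad \bar\Gamma(R)=\Big(1-\frac{R^2}{1+R}\Big)\bar F(R).$$

Since

$$\bar\Gamma(R)-\frac19=\frac{(1-R)(7+11R)}{9(2+R)(1+2R)},$$

there is $R_*\in(1,3/2)$ such that $\bar\Gamma>\delta$ on $[0,R_*]$.

Let $K_L(t)=\sum_{|j|<L}(1-|j|/L)\cos(2\pi jt)$ be the Fejér kernel. It has mean one and satisfies $0\le K_L\le K_L(0)=L$. Define

$$R(t)=R_*^{\,1-K_L(t)},\qquad \mu=R(0)=R_*^{\,1-L}.$$

Then $\mu\le R\le R_*$, and $R(t_*)=1$ for some $t_*\in(0,1)$. For $P>L$ we have $\prod_{k=0}^{P-1}R(k/P)=1$.

Let $R_0,\dots,R_{N-1}$ be the list $R(0),R(1/P),\dots,R((P-1)/P)$ with $2q$ ones inserted at the position of $t_*$. Set $r_0=\mu$ and $r_k=-R_k$ for $1\le k<N$, and extend periodically. Since $N$ is odd, the product of the $r_k$ over a period is one. So $a_0=1$, $a_{k+1}=r_ka_k$ defines an $N$-periodic sequence.

We take $\mu$ small. Below, $O(\mu)$ has an absolute constant, and $o(1)$ refers to $P\to\infty$ with $L$ fixed, uniformly in $k$ and $q$. In particular,

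$$R_{k+1}-R_k=o(1),\qquad \lambda\le(1-\mu)^{-1}(1+\mu)^{1-P}=o(1).$$

*The sequence $e_k$.* As $N$ is odd, the first equation of (3.1) has a unique positive periodic solution, given by

$$\log e_k^2=\sum_{j=0}^{N-1}(-1)^j\log(1-r_{k+j}).$$

Two steps with $r=-1$ send $e$ to $2/e$ and back to $e$. So the insertion does not change the other values, and it suffices to estimate them for $q=0$. Let $\chi_j=\log(1+R((k+j)/P))$. Up to an error $O(\mu)$ caused by $r_0$, the sum equals

$$\sum_{j=0}^{P-1}(-1)^j\chi_j=\frac{\chi_0+\chi_{P-1}}2+\frac12\sum_{\substack{1\le j\le P-2\\ j\text{ odd}}}(\chi_{j-1}-2\chi_j+\chi_{j+1})=\chi_0+o(1),$$

because $R$ is smooth and periodic. Therefore, at all indices including the inserted ones,

$$e_k^2=1+R_k+O(\mu)+o(1).$$

*The sequence $\nu_k$.* The backward recursion for $\nu_k$ has a multiplier of modulus $\lambda<1$ over a period, so it has a unique periodic solution. Let $\Delta_k=\nu_k-1/(2+R_k)$. For $1\le k<N$ we have $|\Delta_k|\le(|\Delta_{k+1}|+o(1))/(1+\mu)$, and hence

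$$|\Delta_k|\le(1+\mu)^{k-N}|\Delta_0|+o(1).$$

The equation at $k=0$ gives $|\Delta_0|\le2|\Delta_1|+O(\mu)+o(1)$. Together these bounds give $\Delta_k=O(\mu)+o(1)$ for all $k$.

*The sequence $F_k$.* For all $k$, including $k=0$,

$$\frac{r_k}{e_k^2}=-\frac{R_k}{1+R_k}+O(\mu)+o(1).$$

This has modulus at most $2/3$ when $\mu$ is small and $P$ is large. So the backward recursion for $F_k$ is a uniform contraction and has a unique periodic solution. Since $\bar F(R)=1/(2+R)-R\bar F(R)/(1+R)$, we obtain

$$F_k=\bar F(R_k)+O(\mu)+o(1),\qquad \Gamma_k=\bar\Gamma(R_k)+O(\mu)+o(1).$$

Taking first $L$ and then $P$ large proves (a)–(c). The last assertion holds because the three cyclic linear systems, for $\log e_k$, $\nu_k$ and $F_k$, are nonsingular. □

Conditions (3.2) leave $h''(u_k)$ free. The following algebraic lemma lets us use this freedom to obtain stability.

**Lemma 3.3.** *Let $A\in\mathbf R^{4\times4}$ be invertible and let $b,c\in\mathbf R^4$. Suppose that $\{A^ib\}_{i=0}^3$ and $\{(A^T)^ic\}_{i=0}^3$ are bases, that $c^Tb\neq0$, and that $c^TA^{-1}b\ne0$. Then some finite product of the matrices $M(\kappa)=A+\kappa bc^T$, $\kappa\in\mathbf R$, is zero.*

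**Proof.** Let $\mathcal S$ be the set of all such products, together with $I$. Let $Q\in\mathcal S$ have the least rank $m$, and suppose that $m\ge1$. Write $Q=UW^T$, where $U,W\in\mathbf R^{4\times m}$ have rank $m$.

The polynomial $\det(W^TM(\kappa_j)\cdots M(\kappa_1)U)$ has no real zero, since at a zero the product $QM(\kappa_j)\cdots M(\kappa_1)Q$ would have smaller rank. It is affine in each $\kappa_i$, because $\kappa_i$ multiplies a matrix of rank one. A real polynomial with these two properties is constant. Hence

$$\det(W^TXM(\kappa)YU)=\det(W^TXAYU)\tag{3.7}$$

for all $\kappa\in\mathbf R$ and $X,Y\in\mathcal S$. We show that (3.7) holds for all matrices $X$ and $Y$.

Let $\mathcal A$ be the linear span of the compound matrices $\wedge^mX$, $X\in\mathcal S$. It is a matrix algebra with identity, so it contains the inverses of its nonsingular elements. Thus

$$G=\{X\in GL_4(\mathbf R):\wedge^mX\in\mathcal A\}$$

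is a closed subgroup. By the Cauchy–Binet formula, (3.7) holds for $X,Y\in G$.

The group $G$ contains $A$ and every nonsingular $M(\kappa)A^{-1}$. It therefore contains $\exp(tE)=I+(\exp t-1)E$, where $E=bc^TA^{-1}/(c^TA^{-1}b)$ is a projection of rank one. So its Lie algebra $\mathfrak g$ contains all the projections $E_i=A^iEA^{-i}$. For $Z\in\mathfrak g$,

$$2E_iZ=[E_i,Z]+[E_i,[E_i,Z]]+2E_iZE_i,$$

and $E_iZE_i$ is a multiple of $E_i$. Hence $E_iZ\in\mathfrak g$.

It follows that $\mathfrak g$ contains $E_iE_{i+1}\cdots E_j$ for $i\le j$. Since $c^Tb\ne0$, this product is a nonzero multiple of $A^ibc^TA^{-1-j}$. For $0\le i\le3\le j\le6$ these matrices span $\mathbf R^{4\times4}$. So $G$ contains a neighborhood of $I$, and the polynomial identity (3.7) holds for all $X,Y$.

Now take $\kappa=-1/(c^TA^{-1}b)$, so that $M(\kappa)A^{-1}b=0$. Choose $Y$ such that $YU$ has rank $m$ and first column $A^{-1}b$. Choose $X$ such that $W^TXAYU=I$. Then (3.7) reads $0=1$, a contradiction. □

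Along an orbit of Lemma 3.1, prescribe also

$$h''(u_k)=a_k\kappa_k/p_k^2.\tag{3.8}$$

Call the substitution $u=u_k+p_k\tilde u$, $z=z_k\tilde z$, $f=f_k\tilde f$ the *$k$th frame*. In this frame,

$$x_k=(0,1),\quad g_k=\Big(\frac{\nu_k-1}{F_k},1\Big),\quad s_k=\Big(1,-\frac{\nu_k}{F_k}\Big),\quad\det B_k=e_k^2.\tag{3.9}$$

The frame induces the coordinates

$$\Big(\frac{u-u_k}{p_k},\ \frac1{a_k}\operatorname{diag}(p_k,1)\,C\operatorname{diag}(p_k,1)\Big)$$

near $(u_k,C_k)$. Let $T_k$ be the Jacobian of $\Phi$ at $(u_k,C_k)$, from these coordinates to those of the next frame.

The matrix $T_k$ involves only the data (3.2) and (3.8) at the two distinct points $u_k$ and $u_{k+1}$. It is therefore defined even if other points of the sequence coincide. By (2.4), (3.9) and $p_{k+1}/p_k=-r_ke_{k+1}/e_k$, it is a continuous function of $r_k$ and of the values of $e,\nu,F,\kappa$ at $k$ and $k+1$. Indeed, in the $k$th frame the denominators in (2.4) are

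$$\det C=e_k^2,\qquad \hat s^TC\hat s=\hat s^T\hat y=\frac1{F_k},\qquad \zeta=\frac{r_kF_{k+1}}{e_k^2F_k}.$$

**Lemma 3.4.** *There are an integer $\ell\ge2$ and numbers $\kappa_0,\dots,\kappa_\ell$, with $\kappa_0=\kappa_\ell=0$, such that $T_{\ell-1}\cdots T_0=0$ along the zigzag.*

**Proof.** Every BFGS orbit with unit steps has $B_ks_{k-1}=y_{k-1}$ and $B_ks_k=-g_k$. Write $\beta_k=\det B_k$. The determinant formula for (1.3), the symmetry of $B_k$, and the determinant of $B_k(s_{k-1},s_k)$ give, respectively,

$$\beta_k=\beta_{k-1}\Big(1-\frac{g_k^Ts_{k-1}}{g_{k-1}^Ts_{k-1}}\Big),\qquad s_k^Ty_{k-1}+s_{k-1}^Tg_k=0,\qquad \beta_k\,s_{k-1}\times s_k=g_{k-1}\times g_k.\tag{3.10}$$

We linearize these relations along the zigzag, where $p_k=p$ is constant. Let $t_k$, $\omega_k$ and $\theta_k$ be the first variations of $u_k/p$, $z_{k-1}/z_k$ and $9\log\beta_k$. Put $v_k=\kappa_kt_k$.

Work in the $k$th frame, and scale $z$ and $f$ together so that the perturbed orbit also has $z_k=1$. This scaling does not affect $t$, $\omega$ or $\theta$. On the zigzag $\beta_k=2$, and the vectors and their variations are as follows.

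| Vector | Value | Variation |
|---|---|---|
| $s_{k-1}$ | $(1,\ 3)$ | $(t_k-t_{k-1},\ -\omega_k)$ |
| $s_k$ | $(1,\ -3/2)$ | $(t_{k+1}-t_k,\ -\omega_{k+1}/4)$ |
| $g_{k-1}$ | $(-6,\ -1)$ | $(3\omega_k+2v_{k-1},\ 3t_{k-1})$ |
| $g_k$ | $(-3,\ 1)$ | $(v_k,\ -3t_k)$ |

Substitution in (3.10) gives

$$\begin{aligned}
\theta_k&=v_k-12t_k+\big[\theta_{k-1}+3t_{k-1}-\omega_k\big],\\
0&=3t_{k+1}-\tfrac12\omega_{k+1}+2v_k-\tfrac{21}2t_k+\big[\tfrac{15}2t_{k-1}-2v_{k-1}-4\omega_k\big],\\
0&=6t_{k+1}+\tfrac12\omega_{k+1}+\theta_k+v_k+15t_k+\big[6t_{k-1}+2v_{k-1}+\omega_k\big].
\end{aligned}\tag{3.11}$$

Let $\xi_k\in\mathbf R^4$ consist of $t_k$ followed by the three brackets. Solving (3.11) yields $\xi_{k+1}=(A+\kappa_kbc^T)\xi_k$ for $k\ge1$, where $c=(1,0,0,0)^T$ and

$$A=\begin{pmatrix}5/6&-1/9&-1/9&-1/9\\7&5/3&-4/3&2/3\\143/2&8/3&-16/3&8/3\\-10&-2/3&4/3&-2/3\end{pmatrix},\qquad b=\begin{pmatrix}-4/9\\-1/3\\-22/3\\10/3\end{pmatrix}.$$

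Direct calculation gives

$$2\det(XI-A)=d(X):=2X^4+7X^3-4X^2-9X-14$$

and $c^TA^ib=-\frac49,\ \frac19,\ -\frac{31}{18},\ \frac{67}{12}$ for $i=0,1,2,3$. Consequently

$$c^T(XI-A)^{-1}b=-\frac{2(X+2)^2(4X-3)}{9\,d(X)}.$$

Since $d(-2)=-36$ and $d(3/4)<0$, this fraction is irreducible. By the standard criterion for minimal realizations [7], the absence of cancellation means that $\{A^ib\}_{i=0}^3$ and $\{(A^T)^ic\}_{i=0}^3$ are bases. Also $\det A=-7$, $c^Tb=-4/9$ and $c^TA^{-1}b=4/21$.

Lemma 3.3 therefore gives $\kappa_1,\dots,\kappa_{\ell-1}$ such that $\xi_\ell=0$ for every $\xi_1$. Put $\kappa_0=\kappa_\ell=0$. By (3.11),

$$t_\ell=\theta_\ell=t_{\ell+1}=\omega_{\ell+1}=0.$$

By (3.4), the state $(u_\ell,C_\ell)$ is a $C^1$ function of $u_\ell$, $u_{\ell+1}$, $z_\ell/z_{\ell+1}$ and $\beta_\ell$. Its variation is thus zero for every initial variation. □

The last lemma lets us enter the cycle from a diagonal matrix.

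**Lemma 3.5.** *Suppose that $(e_j^2,\nu_j,F_j)$ is sufficiently close to $(2,1/3,2/9)$. Then for every $u'$ in some open interval there are $z'\ne0$, a vector $g'$ and a diagonal positive definite $B'$ with the following property. The unit BFGS step from $x'=(u',z')$, with gradient $g'$, value $z'g'_2$ and matrix $B'$, leads to $(x_j,B_j)$ and satisfies (2.2) strictly.*

**Proof.** Work in the $j$th frame, which preserves diagonality. For $s$ near $(1,3)$ put

$$y=B_js,\qquad x'=x_j-s,\qquad g'=g_j-y,\qquad B'=B_j-\frac{yy^T}{s^Ty}-\frac{g'g'^T}{s^Tg'}.$$

Then $B's=-g'$ and $\mathcal U(B',s,y)=B_j$.

On the zigzag, $B_j=\operatorname{diag}(3,2/3)$ and $g_j=(-3,1)$. For $s=(1,3)$ we get $z'=-2$, $B'=\operatorname{diag}(6,1/3)$, $g_j^Ts=0$ and a decrease ratio of $1/9>\delta$. For $s=(1,\tau)$, the off-diagonal entry of $B'$ is

$$-\frac{2\tau}{3+2\tau^2/3}+\frac{4\tau-6}{6-\tau+2\tau^2/3}.$$

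It vanishes at $\tau=3$ and has derivative $8/27$ there. By the implicit function theorem, for nearby data and every first component of $s$ near one, some second component near three makes $B'$ diagonal. The strict inequalities persist by continuity. □

We can now prove the main result.

**Theorem 3.1.** *Let $0<\delta<1/9$ and $0<\sigma<1$. There are a point $\bar x\in\mathbf R^2$, a closed square $\Omega$, a number $\gamma>0$, and prescribed values of $h,h',h''$ at finitely many distinct points, with the following property.*

*For every $h\in C^2(\mathbf R)$ that takes these values, for instance the interpolating polynomial, there is $\eta\in(0,1)$ such that the following holds. Let $f=f_*+z\,\psi(u,z)$ with $\psi\in C^1(\mathbf R^2)$, let $B_0$ be symmetric, and suppose that*

$$\|\psi-h\|_{C^1(\Omega)}\le\eta,\qquad\|x_0-\bar x\|\le\eta,\qquad\|B_0-I\|\le\eta,\qquad|\alpha_k-1|\le\eta\quad(k\ge0).$$

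*Then the iteration (1.2)–(1.3) is well defined, every step satisfies (2.2), and*

$$x_k\in\Omega,\qquad\|g_k\|\ge\gamma,\qquad\|s_k\|\ge\gamma\qquad(k\ge0).$$

*In particular, for such $f$, $x_0$ and $B_0$, Algorithm 2.1 takes only unit steps and has $\inf_k\|g_k\|>0$, whatever $\rho$ and $M_0$ are.*

**Proof.** *Step 1: a contracting cycle.* Take $\ell$ and $\kappa_0,\dots,\kappa_\ell$ from Lemma 3.4. Choose $\varepsilon$ so small that Lemma 3.5 applies to data within $\varepsilon$ of the zigzag. By continuity we may also require that any $\ell$ consecutive steps with such data, with $r=-1$ and with these values of $\kappa$, have a Jacobian of norm at most $1/2$.

Apply Lemma 3.2 with $q$ a multiple of $\ell$. On the stretch in (b), repeat the pattern $\kappa_0,\dots,\kappa_{\ell-1}$. Set $\kappa_k=0$ at the other indices of the period. By (c), the $P$ remaining matrices $T_k$ have norms bounded by a constant $K$ independent of $q$. Hence

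$$\|T_{k_0+N-1}\cdots T_{k_0}\|\le K^P\,2^{-2q/\ell}<1\tag{3.12}$$

for large $q$. Fix such a $q$.

*Step 2: distinct interpolation points.* By (3.5), each difference $u_j-u_i$ with $0\le i<j<2N$ is a nonzero linear form in $(p_0,\dots,p_{N-1})$. We must avoid the finitely many hyperplanes on which these forms vanish. We have

$$p_kp_{k+1}=a_{k+1}(a_{k+1}-a_k)\qquad(0\le k<N),$$

with $p_N=-p_0$ and $a_N=a_0$. The left sides define a polynomial map of $\mathbf R^N$, which sends the hyperplanes to a null set. The right sides define a map of $a=(a_0,\dots,a_{N-1})$ whose Jacobian determinant is, up to sign,

$$\prod_k(2a_{k+1}-a_k)-\prod_ka_k .$$

This polynomial is not identically zero, so the second map sends every nonempty open set to a set with interior points. Thus an arbitrarily small change of $a$ makes $u_0,\dots,u_{2N-1}$ distinct. The inequalities $\lambda<1$, $\Gamma_k>\delta$ and (3.12) persist, and so does the $\varepsilon$-closeness at $k_0$.

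Prescribe (3.2) and (3.8) at these $2N$ points. For every $h$ with these data, $\Phi$ has an orbit of period $2N$. In the coordinates of the frame $k_0$, the Jacobian of $\Phi^{2N}$ is the square of the product in (3.12), so its norm is less than one.

*Step 3: the initial matrix.* Apply Lemma 3.5 with $j=k_0$, choosing $u'$ different from all the $u_k$. Prescribe $h(u')=g'_2$, $h'(u')=g'_1/z'$ and $h''(u')=0$. A diagonal scaling of the variables turns $B'$ into $I$ and preserves the form $z\,h(u)$.

Mark the resulting reference orbit with bars, and index it so that it begins with the added point $\bar x=\bar x_0$. Its steps satisfy (2.2) strictly. For $k\ge1$, the states $(\bar u_k,\bar C_k)$ are periodic and $\bar z_{k+N}=\lambda\bar z_k$.

*Step 4: perturbations.* Fix $\varepsilon_1>0$ with $(1+\varepsilon_1)^N\lambda<1$. Choose $\Omega$ to contain, for every $k$, the set

$$|u-\bar u_k|\le1,\qquad |z|\le(1+\varepsilon_1)^{k+1}|\bar z_k|.\tag{3.13}$$

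On $\Omega$ we have $\hat g=(h'(u),h(u))+O(\eta)$. So, near the finitely many reference states and as long as the iterates lie in $\Omega$, (2.4) gives

$$(u_{k+1},C_{k+1})=\Phi(u_k,C_k)+O(\eta).\tag{3.14}$$

By Step 2, $\Phi^{2N}$ maps each sufficiently small closed ball about $(\bar u_1,\bar C_1)$, in the frame coordinates, into a concentric ball of smaller radius. For small $\eta$, the first perturbed step enters this ball, and each following group of $2N$ steps (3.14) returns to it. By choosing first the ball and then $\eta$ small, we can keep $(u_k,C_k)$ within any prescribed distance of $(\bar u_k,\bar C_k)$.

Choose this distance and $\eta$ so small that $x_0$ satisfies (3.13), and that each step from such a state in $\Omega$ has $0<|\zeta_k|\le(1+\varepsilon_1)|\bar\zeta_k|$ and $|u_{k+1}-\bar u_{k+1}|\le1$. These two quantities use $\psi$ only at $x_k$. So $x_{k+1}$ satisfies (3.13), estimate (3.14) applies, and induction shows that all iterates lie in $\Omega$.

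Finally,

$$\frac{f_k-f_{k+1}}{-g_k^Ts_k}=\frac{\psi(x_k)-\zeta_k\psi(x_{k+1})}{-\hat g_k^T\hat s_k},\qquad\frac{g_{k+1}^Ts_k}{g_k^Ts_k}=1+\frac{\hat y_k^T\hat s_k}{\hat g_k^T\hat s_k}.$$

These ratios are uniformly close to their finitely many reference values. After decreasing the tolerances, the first exceeds $\delta$ and the second has modulus less than $\sigma$. By induction, $B_k$ is positive definite, $g_k^Ts_k<0$ and (2.2) holds.

In the same way, $\partial f/\partial z$ at $x_k$ is close to $h(\bar u_k)\ne0$, and $u_{k+1}-u_k$ is close to $\bar u_{k+1}-\bar u_k\ne0$. We may take $\gamma$ to be half the least modulus of these reference values. □

## 4. Applications

The first application meets the assumptions under which the modified methods of [9,16] are analyzed.

**Corollary 4.1.** *Let $n\ge2$, $0<\delta<1/9$ and $0<\sigma<1$, and let $\mathcal B\subset\mathbf R^n$ be any ball. There are $\eta\in(0,1)$ and $f\in C^\infty(\mathbf R^n)$, with bounded level sets and Lipschitz gradient, such that the following holds. If $x_0\in\mathcal B$, $B_0$ is symmetric with $\|B_0-I\|\le\eta$, and $|\alpha_k-1|\le\eta$ for all $k$, then the BFGS iteration satisfies (2.2), $\|g_k\|\ge1$ and $\|s_k\|\ge1$ for all $k$. In particular, Algorithm 2.1 fails from all these initial data.*

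**Proof.** Let $h$ be the polynomial of Theorem 3.1. Write points as $(x,w)$ with $x=(u,z)$ and $w\in\mathbf R^{n-2}$. Using a smooth cutoff, choose $f$ equal to $z\,h(u)$ near $\Omega\times\{\|w\|\le1\}$ and equal to $\|x\|^2+\|w\|^2$ outside a compact set.

Let $H=B^{-1}$, whose update is

$$H_+=H-\frac{s(Hy)^T+(Hy)s^T}{s^Ty}+\Big(1+\frac{y^THy}{s^Ty}\Big)\frac{ss^T}{s^Ty}.$$

Write its first two columns as $\binom{H_x}{VH_x}$. While the iterates lie in $\Omega\times\{\|w\|\le1\}$, the $w$-components of $g$ and $y$ vanish. Then

$$s=\binom{I}{V}s_x,\qquad s_x=-\alpha H_xg_x,\qquad Hy=\binom IVH_xy_x .$$

So $H_x$ follows the planar inverse update and $V$ does not change. Hence $w_k=w_0+V(x_k-x_0)$, which has norm at most one when $w_0$ and $V$ are small. By induction, the conclusions of Theorem 3.1 hold for all initial data near $((\bar x,0),I)$.

Now replace $f$ by $X\mapsto R^2f((\bar x,0)+X/R)$. This leaves the matrices unchanged. It multiplies gradients, steps and the radius of the ball of starting points by $R$, and it centers that ball at the origin. Take $R$ large. □

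Thus, for any distribution of the starting point, there is such a function on which the method with $B_0=I$ fails with probability as close to one as we wish. Small random changes of the trial step do not help. Since $\|g_k\|\ge1$ and $s_k^Ty_k>0$, the corollary also applies to the parameter setting used in the experiments of [16], when the linear systems are solved exactly.

The form (2.3) arises whenever a model with a linear amplitude is fitted by least squares, and perturbing the data preserves it. We illustrate this with a single exponential.

**Corollary 4.2.** *Let $0<\delta<1/9$ and $0<\sigma<1$. There is $m_0$ such that, for any $m\ge m_0$ distinct positive numbers $\tau_1,\dots,\tau_m$, there are nonempty open sets $\mathcal D\subset\mathbf R^m$ and $\mathcal X\subset\mathbf R^2$ with the following property. For $b\in\mathcal D$, $x_0\in\mathcal X$ and $B_0$ sufficiently close to $I$, Algorithm 2.1 applied to*

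$$f(u,z)=\frac12\sum_{i=1}^m\big(z\exp(\tau_iu)-b_i\big)^2$$

*takes unit steps satisfying (2.2), has bounded iterates, and has $\inf_k\|g_k\|>0$.*

**Proof.** Let $m_0$ be the number of interpolation conditions in Theorem 3.1. By Rolle's theorem, a nontrivial combination of $m_0$ exponentials with distinct real exponents has at most $m_0-1$ real zeros, counted with multiplicity. So some $h(u)=\sum_ic_i\exp(\tau_iu)$ satisfies these conditions. Let $\eta$ correspond to this $h$.

For a shift $T$ we have $f(u-T,z)=\frac12\|b\|^2+z\,\psi(u,z)$, where

$$\psi(u,z)=-\sum_ib_i\exp(\tau_i(u-T))+\frac z2\sum_i\exp(2\tau_i(u-T)).$$

Take $T$ so large that the second term has $C^1(\Omega)$ norm less than $\eta/2$. The first term equals $h$ when $b_i=-c_i\exp(\tau_iT)$. It is within $\eta/2$ of $h$ in $C^1(\Omega)$ for all nearby $b$. Theorem 3.1 now applies. □

Our objectives are constant on a line segment. This is unavoidable for a cycle that tolerates all small changes of the step lengths.

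**Proposition 4.1.** *Let $f\in C^1(\mathbf R^n)$, $0<\eta<1$ and $\gamma>0$, let $\Omega$ be compact, and fix $x_0$ and $B_0$. Suppose that for every sequence $\alpha_k\in[1-\eta,1+\eta]$ the BFGS iteration is defined and satisfies $x_k\in\Omega$, $f_{k+1}\le f_k$ and $\|s_k\|\ge\gamma$. Then $f$ is constant on a line segment of positive length.*

**Proof.** Choose each $\alpha_k$ to minimize $f(x_k+\alpha d_k)$ over $[1-\eta,1+\eta]$. For every $\alpha$ in this interval,

$$f_{k+1}\le f(x_k+\alpha d_k)\le f_k.$$

The values $f_k$ converge. The corresponding segments lie in $\Omega$ and have length at least $2\eta\gamma/(1+\eta)$. A subsequence of them converges to a segment on which $f$ is constant. □

A real analytic function on $\mathbf R^n$ that is constant on a segment is constant on the whole line. So $C^\infty$ cannot be replaced by "real analytic" in Corollary 4.1 as stated.

## 5. Conclusions

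For Armijo constants below $1/9$, the standard BFGS method is not almost everywhere convergent on smooth functions with bounded level sets, in any dimension $n\ge2$. Random initialization, nonmonotone acceptance and small random changes of the unit step therefore cannot replace safeguards such as those of [9,10,16] in a general convergence theorem. The failure also occurs for an open set of data in a two-parameter regression problem.

The proof establishes existence. It gives no useful estimate of the period or of the size of the open sets, and it does not suggest that the failure is frequent in practice. It concerns line searches that accept a trial step near one, so it does not conflict with Powell's planar convergence theorem [15] for searches that find the first local minimizer. We have not determined whether the bound $1/9$ can be removed, or whether Algorithm 2.1 can fail from an open set on a real analytic function with bounded level sets.
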